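# NEAR TIES AND THE MINIMAX RATE IN THE SINGLE-INDEX MODEL WHEN THE ERROR DENSITY HAS A POLE OF ORDER ABOVE ONE HALF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite quantile regression estimates a $q$-dimensional index at the rate $\sqrt{q/n}$, with a variance that depends on the loss. If the error density has a pole, this variance has infimum zero. We find the actual limit of accuracy for poles of type $|u|^{\alpha-1}$, $0<\alpha<1/2$, when the unknown link has Hölder smoothness $s\ge2$ and a slope bounded away from zero at the origin. For Gaussian covariates, independent errors whose density is regular away from the pole, and $2\le q=o(n)$, the minimax rate is
$$\max\Big\{\big(q\,n^{-2-(s-1)/(\alpha s+1)}\big)^{1/(1+2\alpha)},\ (q/n)^{1/\alpha}\Big\},$$
up to constants. The first term is determined by about $q$ pairs of observations with nearly tied indices. The rate is attained by an exhaustive search that uses $\alpha$ and $s$ but not the error density.

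*Keywords and phrases:* Single-index regression, composite quantile regression, minimax lower bound, unbounded error density, pairwise differences, variable selection.

## 1. Introduction.

The single-index model $Y=g(X^\top\beta^*)+\varepsilon$ combines a nonparametric link with a parametric direction. Fan, Härdle, Wang and Zhu [6] estimate the direction by a minimum average contrast estimate (MACE). It joins the sum over pairs of observations used in [17] to composite losses such as that of [19], and adds a penalty for variable selection. For a twice differentiable link and $q$ active covariates, their Theorem 2 gives the rate $\sqrt{q/n}$ and a variance factor $\sigma_{\mathbf w}^2$, which they minimize over the weights of the loss.

How much can be gained by choosing the loss? For a single quantile level $\tau$, the factor is $\tau(1-\tau)/f^2\{F^{-1}(\tau)\}$, where $f$ and $F$ are the density and distribution function of the error. Its infimum is zero whenever $f$ is unbounded, so the variance formula sets no limit. This happens for gamma and Weibull errors of small shape. It also happens for variance-gamma errors of small shape, a family used for asset returns [15].

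Several neighbouring problems are understood. When $f(u)$ behaves like $|u|^{\alpha-1}$, a location parameter has the optimal rate $n^{-1/\alpha}$ [9], while median regression with the pole at the median has the rate $n^{-1/(2\alpha)}$ [12]. General procedures for irregular errors are developed in [1], [4] and [5]. For a regression function of smoothness $s$ with one-sided errors, the rate is
$$r=m^{-s},\qquad\text{where } m=n^{1/(\alpha s+1)} \tag{1.1}$$
is the number of smoothing windows; see [8] and [10]. At $\alpha=1$ and $s\le1$, [16] show that linear functionals have the rate $r/\sqrt m$, the result of averaging over the windows. This suggests the rate $r\sqrt{q/m}$ for an index. At the regular value $\alpha=2$ that expression equals the rate $\sqrt{q/n}$ of [6].

We show that this rule is wrong for $0<\alpha<1/2$. Suppose that $s\ge2$, that $|g'(0)|\ge1$, that the covariates are standard Gaussian, and that the errors are independent of them with a density that is regular away from the pole. For $2\le q=o(n)$ the minimax rate is then
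$$\delta_n(q)=r\,\max\big\{(q/m)^{1/(1+2\alpha)},\ (q/m)^{1/\alpha}\big\}, \tag{1.2}$$
which is the expression in the abstract. For $q\ll m$ it is faster than the averaging rule and slower than $(q/n)^{1/\alpha}$, and it grows like $q^{1/(1+2\alpha)}$ instead of $\sqrt q$. To our knowledge neither the upper nor the lower bound has appeared before.

An informal count explains the first term. The slope of the link can be learned to within $m^{1-s}$. Take two observations whose errors are below $t$ and whose indices differ by less than $b=tm^{s-1}$. Their difference is an equation for $\beta^*$ that is accurate to order $t$, and the unknown level of the link cancels from it. There are about $n^2bt^{2\alpha}=m(t/r)^{1+2\alpha}$ such pairs, and $q$ of them are needed.

Our estimator therefore keeps the pairwise structure of MACE, but counts coincidences instead of averaging a convex loss. Differencing out a smooth function is a familiar device [18], and maximizing a count goes back to [3] and [14]. The main work is to show that no larger configuration of observations does better than pairs. For this we combine the argument behind the van Trees inequality [7] with a small-ball bound for polynomial interpolation at random nodes of random precision.

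Section 2 gives the model and the estimator. Section 3 states the theorems, and Section 4 gives examples. Conditions and proofs are in the appendices.

## 2. Coincidence Counting for the Single-Index Model.

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$Y=g(X^\top\beta^*)+\varepsilon . \tag{2.1}$$
Fix $0<\alpha<1/2$, $s\ge2$ and $L\ge8$. Define $m$, $r$ and $\delta_n(\cdot)$ by (1.1) and (1.2), and note that $nr^\alpha=m$.

Let $\Theta$ be the set of unit vectors with at most $q$ non-zero components, $2\le q\le p$, and put $d=q\log(ep/q)$. Since the sign of the index is a convention, we use the loss
$$\operatorname{dist}(\beta,\beta')=\min(\|\beta-\beta'\|,\|\beta+\beta'\|).$$

Let $\mathcal G$ consist of the functions $g:\mathbb R\to\mathbb R$ such that

- the derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$;
- the last of these is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$;
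- $|g'(0)|\ge1$.

Put $\rho=1/(4L)$ and $W=[-\rho,\rho]$. Every $g\in\mathcal G$ has $|g'|\ge1/2$ on $[-2\rho,2\rho]$. It may be flat or non-monotone elsewhere.

Write $\Theta(t)$ for a maximal $t$-separated subset of $\Theta$. Write $\mathcal G(t)\subset\mathcal G$ for a smallest $t$-net in the supremum norm on $W$. By [13], $\log|\mathcal G(t)|\le Ct^{-1/s}$.

### 2.1. A pilot estimate with variable selection.

Let $D=\max(m,d)$ and $t_1=(A_1D/n)^{1/\alpha}$, where $A_1$ is a large constant depending only on $(\alpha,s,L)$. Using the first half of the sample, let $(\tilde\beta,\tilde g)$ maximize
$$N_1(\beta,\gamma)=\#\{i:\ X_i^\top\beta\in W,\ |Y_i-\gamma(X_i^\top\beta)|\le3t_1\} \tag{2.2}$$
over $\Theta(t_1)\times\mathcal G(t_1)$.

### 2.2. The pairwise criterion.

Let $A\ge1$ and $t_2=A\delta_n(d)$. If $t_2>r/4$, set $\hat\beta=\tilde\beta$.

Otherwise cut $W$ into cells of length $b=t_2m^{s-1}$, the last cell possibly shorter. On the second half of the sample, put $R_i(\beta)=Y_i-\tilde g(X_i^\top\beta)$. Let $N_2(\beta)$ be the number of cells $I$ for which there are $i\ne j$ with
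$$X_i^\top\beta\in I,\qquad X_j^\top\beta\in I,\qquad |R_i(\beta)-R_j(\beta)|\le t_2 . \tag{2.3}$$
Let $\hat\beta$ maximize $N_2$ over $\{\beta\in\Theta(t_2):\|\beta-\tilde\beta\|\le m^{-3/2}\}$.

## 3. Main Theorems.

The conditions are stated in Section 5.1. Conditions 1–3 require $(\beta^*,g)\in\Theta\times\mathcal G$, bounds on the two-dimensional marginal densities of $X$, and an error density with a pole of type $|u|^{\alpha-1}$. Condition 4 specializes to Gaussian covariates and independent errors whose density is regular away from the pole. The constants $c$, $C$ and $A_0$ are positive and depend only on $(\alpha,s,L)$.

**THEOREM 1.** *Under Conditions 1–4, if $2\le q=o(n)$, then for all large $n$*
$$\inf_{\check\beta}\ \sup_{(\beta^*,g)\in\Theta\times\mathcal G}\mathbb P\{\operatorname{dist}(\check\beta,\beta^*)\ge c\,\delta_n(q)\}\ge c .$$
*The infimum is over all estimators. They may use the error density and the positions of the $q$ active covariates.*

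In particular, the bound applies to every choice of levels, weights, bandwidth and penalty in [6].

**THEOREM 2.** *Under Conditions 1–3, if $d=o(n)$ and $A\ge A_0$, the estimator of Section 2 satisfies*
$$\mathbb P\{\operatorname{dist}(\hat\beta,\beta^*)>CA\,\delta_n(d)\}\le \frac{C}{Ad}+o(1).$$
*The last term is uniform in $A$ and over all models satisfying these conditions.*

When $p=q$ we have $d=q$. Under Conditions 1–4 the two theorems then identify $\delta_n(q)$ as the minimax rate in probability. For larger $p$, the same rate is attained after selection.

**THEOREM 3.** *Assume Conditions 1–3 and $d=o(n)$. Suppose that $\beta^*$ has exactly $q$ non-zero components, each at least $a_n\delta_n(d)$ in absolute value, where $a_n\to\infty$. Apply the estimator with $A=a_n^{1/2}$ to half of the sample. With probability tending to one, its support is that of $\beta^*$. The estimator applied to the other half, with the selected covariates only, satisfies the bound of Theorem 2 with $q$ in place of $d$.*

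The estimator uses $(\alpha,s,L,q)$ and is not computationally efficient. We make no claim for $\alpha\ge1/2$ or for errors with atoms. We also do not show that the factor $\log(ep/q)$ in Theorem 2 is necessary.

## 4. Examples.

Gamma and Weibull errors of shape $\alpha$ satisfy the requirements of Conditions 3 and 4 for a suitable $L$. So does the variance-gamma law, the difference of two independent gamma variables of shape $\alpha/2$. In each case $f(u)\asymp|u|^{\alpha-1}$ on at least one side of zero, and $|f'/f|\le C(1+1/|u|)$ on the support. The symmetric variance-gamma law has mean zero and finite variance, as the errors in [6] do.

For $s=2$, the smoothness considered in [6],
$$\delta_n(q)=\max\big\{q^{1/(1+2\alpha)}\,n^{-(3+4\alpha)/(1+2\alpha)^2},\ (q/n)^{1/\alpha}\big\}.$$
At $\alpha=1/4$ this equals $q^{2/3}n^{-16/9}$ for $q\le n^{2/3}$, and $(q/n)^4$ for larger $q$. Table 1 compares the exponents for fixed $q$.

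| $\alpha$ | Rate in [6] | Averaging rule $r/\sqrt m$ | Minimax rate | Location model |
|---|---|---|---|---|
| 0.40 | 0.5 | 1.389 | 1.420 | 2.5 |
| 0.25 | 0.5 | 1.667 | 1.778 | 4 |
| 0.10 | 0.5 | 2.083 | 2.361 | 10 |

TABLE 1. *Exponents of $1/n$ for $s=2$ and fixed $q$.*

## 5. Appendices.

### 5.1. Conditions.

**Condition 1.** $\beta^*\in\Theta$ and $g\in\mathcal G$.

**Condition 2.** For all orthonormal $a,a'\in\mathbb R^p$, the pair $(X^\top a,X^\top a')$ has a density that is at most $Le^{-\|z\|/L}$ at every $z\in\mathbb R^2$, and at least $1/L$ for $\|z\|\le1/L$.

**Condition 3.** Given $X$, the error has a density bounded by $L(1+|u|^{\alpha-1})$, and $\mathbb P(|\varepsilon|\le t\mid X)\ge t^\alpha/L$ for $0<t\le1$.

**Condition 4.** $X\sim N(0,I_p)$, and $\varepsilon$ is independent of $X$ with a fixed density $f$. The function $\sqrt f$ is locally absolutely continuous on $\mathbb R\setminus\{0\}$, and $\int_{|u|>t}f'^2/f\le Lt^{\alpha-2}$ for $0<t\le1$.

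The standard Gaussian law satisfies Condition 2. Condition 3 allows the errors to depend on $X$ and requires neither symmetry nor moments. Condition 4 is used only for Theorem 1.

Below, $c$ and $C$ may change from line to line, and $n$ is large.

### 5.2. Proof of the lower bound.

We may take $p=q$, since further covariates are independent noise. The first lemma assigns a precision to each observation.

**LEMMA 1.** *There is a decomposition $f=\sum_{j\ge0}\pi_jf_j$ into densities $f_j$ of finite Fisher information $I_j$ with the following property. If the label $J$ has law $(\pi_j)$ and $\sigma=I_J^{-1/2}$, then $\mathbb P(\sigma\le t)\le Ct^\alpha$ for all $t>0$.*

PROOF. Choose smooth functions $\chi_j$ with $\sum_j\chi_j^2=1$ off zero and $|\chi_j'|\le C2^j$. Let $\chi_0$ be supported in $\{|u|\ge1/2\}$, and $\chi_j$ in $\{2^{-j-1}\le|u|\le2^{1-j}\}$ for $j\ge1$. Put $\pi_jf_j=f\chi_j^2$, omitting zero terms. By Conditions 3 and 4,
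$$\pi_j\le C2^{-j\alpha},\qquad \pi_jI_j=4\int\{(\sqrt f\chi_j)'\}^2\le C2^{j(2-\alpha)} .$$
Hence, for $t\le1$,
$$\mathbb P(\sigma\le t)\le\sum_{2^{-j}\le t}\pi_j+t^2\sum_{2^{-j}>t}\pi_jI_j\le Ct^\alpha .$$
The case $t>1$ is trivial. $\square$

Fix an integer $k>2/\alpha$. For finitely many nodes $u_l\in[-4,4]$ and numbers $y_l>0$, define $v>0$ by
$$v^{-2}=\min\Big\{\|P\|^2+\sum_l P(u_l)^2/y_l^2:\ \deg P\le k,\ P(0)=1\Big\}, \tag{5.1}$$
where $\|P\|$ is the Euclidean norm of the coefficients. The right side is a Christoffel function. Adding nodes can only decrease $v$. The next lemma says what must happen for $v$ to be small.

**LEMMA 2.** *Let $\mathcal A$ index the $k$ smallest $y_l$, or all of them if there are fewer than $k$. Put $\Lambda^2=1+\sum_{l\notin\mathcal A}y_l^{-2}$. Then either $\Lambda v\ge c$, or there are $B\subset\mathcal A$ and $j\in B$ such that*
$$y_j\le C\Lambda v,\qquad |u_j|\prod_{l\in B\setminus\{j\}}\{|u_l|+\min(y_l,1)\}\le C\Lambda v . \tag{5.2}$$

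PROOF. Let $v_{\mathcal A}$ be given by (5.1) with the nodes in $\mathcal A$ only. Since $|P(u_l)|\le C\|P\|$, we have $v_{\mathcal A}\le C\Lambda v$.

Put $a(u)=(1,u,\dots,u^k)^\top$ and $M=I+\sum_{l\in\mathcal A}a(u_l)a(u_l)^\top/y_l^2$. Then $v_{\mathcal A}^2=a(0)^\top M^{-1}a(0)$. Expand both determinants in
$$\det\{M+x\,a(0)a(0)^\top\}=(1+xv_{\mathcal A}^2)\det M$$
by the Cauchy–Binet formula, and compare the coefficients of $x$. This gives
$$v_{\mathcal A}^2=\frac{\sum_{B\subset\mathcal A}\Gamma(B\cup\{0\})\prod_{l\in B}y_l^{-2}}{\sum_{B\subset\mathcal A}\Gamma(B)\prod_{l\in B}y_l^{-2}} .$$
Here $u_0=0$, and $\Gamma(B)$ is the Gram determinant of the vectors $a(u_l)$, $l\in B$, with $\Gamma(\emptyset)=1$.

Let $\Delta(B)$ be the absolute Vandermonde determinant of the nodes in $B$. For $|B|\le k+1$, $\Gamma(B)$ is a sum of squared maximal minors. Each minor is the Vandermonde determinant times a polynomial in the nodes, and one minor is that determinant itself. Thus $\Delta(B)^2\le\Gamma(B)\le C\Delta(B)^2$.

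Let $B\subset\mathcal A$ maximize $\omega(B)=\Delta(B)/\prod_{l\in B}y_l$, where $\omega(\emptyset)=1$. Then for every $B'\subset\mathcal A$,
$$v_{\mathcal A}\ge c\,\frac{\omega(B')}{\omega(B)}\prod_{l\in B'}|u_l| . \tag{5.3}$$
If $B$ is empty, this gives $v_{\mathcal A}\ge c$.

Otherwise let $j\in B$ have the smallest $|u_j|$, so that $|u_l-u_j|\le2|u_l|$ for $l\in B$. Taking $B'=B$ and $B'=B\setminus\{j\}$ in (5.3) gives
$$v_{\mathcal A}\ge c\prod_{l\in B}|u_l|,\qquad v_{\mathcal A}\ge c\,y_j\prod_{l\in B\setminus\{j\}}\frac{|u_l|}{|u_l-u_j|}\ge c\,2^{-k}y_j .$$
Finally, for $l\in B\setminus\{j\}$, the inequality $\omega(B)\ge\omega(B\setminus\{l\})$ gives
$$y_l\le\prod_{l'\in B\setminus\{l\}}|u_l-u_{l'}|\le C|u_l| .$$
These three bounds imply (5.2). $\square$

We now define a prior. Put
$$\Phi(y)=m\min(y^{1+2\alpha},y^\alpha),$$
so that $\Phi\{\delta_n(q)/r\}=q$. For a small constant $c_0\in(0,1)$, let $t=c_0\delta_n(q)$ and $y_*=t/r$. Then
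$$\Phi(y_*)\le c_0^\alpha q,\qquad t^2\le q/n . \tag{5.4}$$
The second inequality uses $r\le1/n$, which follows from $s\ge2$ and $\alpha<1/2$.

Let $\lambda$ be the density $\cos^2(\pi x/2)$ on $[-1,1]$. Its Fisher information is $\pi^2$. Let $\theta\in\mathbb R^{q-1}$ have independent coordinates, each distributed as $t/\sqrt q$ times a draw from $\lambda$. Thus $\|\theta\|\le t$.

Take a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. With further independent $\xi_{jh}\sim\lambda$, put
$$g_\xi(z)=\tfrac32\sin z+\kappa r\sum_{j\in\mathbb Z}\varphi(mz-j)\sum_{h=0}^k\xi_{jh}(mz-j)^h .$$
The data are
$$Y_i=g_\xi\{V_i(\theta)\}+\varepsilon_i,\qquad V_i(\theta)=X_{i1}+U_i^\top\theta,$$
where $U_i$ contains the last $q-1$ coordinates of $X_i$. This is model (2.1) with index $\beta_\theta=(1,\theta^\top)^\top/\sqrt{1+\|\theta\|^2}$ and link $z\mapsto g_\xi(\sqrt{1+\|\theta\|^2}\,z)$. Since $rm^s=1$ and $t\to0$, the link lies in $\mathcal G$ for a small constant $\kappa$.

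Generate each $\varepsilon_i$ with a label as in Lemma 1, and put $y_i=\sigma_i/r$. Then
$$\mathbb P(y_i\le y)\le Cmy^\alpha/n . \tag{5.5}$$
For a given $i$, put $u_l(\theta)=m\{V_l(\theta)-V_i(\theta)\}$. Let $v_i(\theta)$ be given by (5.1) for the $l\ne i$ with $|u_l(\theta)|\le2$, and set
$$w_i(\theta)=\max\{y_i,v_i(\theta)\}.$$

Let $\mathcal E$ be the event that the design matrix has operator norm at most $3\sqrt n$ and that $\max_i\|X_i\|\le3\sqrt{\max(m,q)}$. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le(n+1)e^{-m/2}=o(1/n)$.

**LEMMA 3.** *For all $y\ge y_*$, and with $C$ independent of $c_0$,*
$$\sum_{i=1}^n\mathbb P\{\mathcal E,\ w_i(\theta)\le y\text{ for some }\theta\text{ in the support of the prior}\}\le C\Phi(y).$$

PROOF. For $y\ge1$ this follows from (5.5). Let $y_*\le y<1$. The variable $y_i$ is independent of $\mathcal E$ and of $v_i(\cdot)$, so it suffices to prove
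$$\mathbb P\{\mathcal E,\ v_i(\theta)\le y\text{ for some }\theta\}\le Cy^{1+\alpha}. \tag{5.6}$$

As $y_*<1$, we have $q\le c_0^{-\alpha}m$. On $\mathcal E$ it follows that $|X_{i1}|\le m$ and
$$|u_l(\theta)-u_l(0)|\le6c_0^{-\alpha/2}m^{3/2-s}y_*\le y_* .$$
Let $\mathcal N=\{l\ne i:|u_l(0)|\le3\}$. On $\mathcal E$ this set contains every node used for any $v_i(\theta)$, and $|u_l(\theta)|\le4$ on it.

Apply Lemma 2 to the nodes $u_l(\theta)$, $l\in\mathcal N$. The resulting $\mathcal A$ and $\Lambda$ do not depend on $\theta$. The product in (5.2) is Lipschitz in the nodes, and $y_*\le\Lambda y$. Hence the event in (5.6) implies that $\Lambda y\ge c$, or that for some $B\subset\mathcal A$ and $j\in B$,
$$y_j\le C\Lambda y,\qquad |u_j(0)|\prod_{l\in B\setminus\{j\}}\{|u_l(0)|+\min(y_l,1)\}\le C\Lambda y . \tag{5.7}$$
We bound the probabilities of these events given $X_{i1}$, for $|X_{i1}|\le m$, making no further use of $\mathcal E$.

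Given also $\mathcal N$ and all the labels, the $u_l(0)$, $l\in\mathcal N$, are independent with bounded densities. Integrate first over $u_j(0)$ and then over the other nodes. The second inequality in (5.7) has conditional probability at most $C\Lambda y\,\ell_{-j}^k$, where
$$\ell_{-j}=1+\log\Big(1+\max_{l\in\mathcal N\setminus\{j\}}1/y_l\Big)$$
and an empty maximum is zero.

Define $\Lambda_{-j}$ like $\Lambda$, but from $\mathcal N\setminus\{j\}$ and with the $k-1$ smallest values omitted. Then $\Lambda=\Lambda_{-j}$ whenever $j\in\mathcal A$. The pair $(\Lambda_{-j},\ell_{-j})$ is independent of observation $j$. Also, $\mathbb P(j\in\mathcal N)\le C/m$, so (5.5) gives $\mathbb P(j\in\mathcal N,\ y_j\le x)\le Cx^\alpha/n$. Summing over $j$ and over the at most $2^k$ sets $B$, we bound the probability in (5.6) by
$$Cy^2\,\mathbb E\Lambda^2+Cy^{1+\alpha}\max_j\mathbb E(\Lambda_{-j}^{1+\alpha}\ell_{-j}^k). \tag{5.8}$$

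The count $Q(x)=\#\{l\in\mathcal N:y_l\le x\}$ is binomial with mean at most $Cx^\alpha$. In particular, every moment of $\ell_{-j}$ is bounded. Both $\Lambda^2$ and $\Lambda_{-j}^2$ are at most
$$1+\int_0^\infty2x^{-3}\{Q(x)-k+1\}_+\,dx .$$
Since $(Q-k+1)_+\le\min\{Q,\binom Qk\}$, the integrand has mean at most $Cx^{-3}\min(x^\alpha,x^{k\alpha})$. This is integrable because $\alpha<2<k\alpha$. As $1+\alpha<2$, Hölder's inequality now bounds (5.8) by $Cy^{1+\alpha}$. $\square$

**Proof of Theorem 1.** Given $\check\beta$, let $\hat\theta$ minimize $\operatorname{dist}(\check\beta,\beta_{\theta'})$ over $\theta'$ in the support of the prior. Then
$$\|\hat\theta-\theta\|\le\min\{2t,\ 4\operatorname{dist}(\check\beta,\beta_\theta)\}.$$
It is therefore enough to prove that $\mathbb E\|\hat\theta-\theta\|^2\ge ct^2$ under the prior.

We may assume that each $f_j$ is positive and smooth, with bounded derivative and information at most $I_j$. Indeed, convolution with a Gaussian density does not increase Fisher information. The bounds below do not depend on the variance of that Gaussian, and for fixed $n$ the risk converges as the variance tends to zero.

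Let $\mathcal D$ denote the covariates and the labels. Let $\psi_i=-(f_{J_i}'/f_{J_i})(\varepsilon_i)$. Given $\mathcal D$, and with $\xi$ integrated out, the score for $\theta$ is
$$S=\sum_i\eta_iU_i,\qquad \eta_i=\mathbb E\{g_\xi'(V_i)\psi_i\mid Y,\mathcal D,\theta\},$$
where $V_i=V_i(\theta)$.

*Step 1: the information in one observation.* We claim that
$$\mathbb E(\eta_i^2\mid\mathcal D,\theta)\le C\{r\,w_i(\theta)\}^{-2}. \tag{5.9}$$
Jensen's inequality gives the bound $C\sigma_i^{-2}=C(ry_i)^{-2}$. It remains to prove the bound with $v_i(\theta)$ in place of $y_i$.

Choose $j$ with $|mV_i-j|\le1/2$, and let $P$ attain the minimum that defines $v_i(\theta)$. The function
$$\zeta(z)=\varphi(mz-j)\,P\{m(z-V_i)\}$$
is the derivative of $g_\xi$ in a direction $a$ of the coefficients $(\xi_{j0},\dots,\xi_{jk})$, with $\|a\|\le C\|P\|/r$. It satisfies
$$\zeta(V_i)=1,\qquad |\zeta'(V_i)|\le Cm\|P\|,\qquad |\zeta(V_l)|\le|P\{u_l(\theta)\}|\,\mathbf 1\{|u_l(\theta)|\le2\}.$$

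The derivative in direction $a$ of $g_\xi'(V_i)$ times the posterior density integrates to zero, because $\lambda$ vanishes at $\pm1$. Solving this identity for $\eta_i$ gives
$$\eta_i=-\mathbb E\Big[\zeta'(V_i)+g_\xi'(V_i)\Big\{\sum_ha_h\frac{\lambda'}{\lambda}(\xi_{jh})+\sum_{l\ne i}\zeta(V_l)\psi_l\Big\}\ \Big|\ Y,\mathcal D,\theta\Big].$$
Given $(\mathcal D,\theta)$, the summands in braces are independent and centred. Moreover $g'_\xi$ is bounded and $m\le1/r$. Jensen's inequality gives
$$\mathbb E(\eta_i^2\mid\mathcal D,\theta)\le \frac{C}{r^2}\Big[\|P\|^2+\sum_{l\ne i,\ |u_l(\theta)|\le2}\frac{P\{u_l(\theta)\}^2}{y_l^2}\Big]=\frac{C}{\{rv_i(\theta)\}^2}.$$
This proves (5.9).

*Step 2: the ordinary observations.* Let $\mathcal O=\{i:w_i(\theta)>y_*\}$. For $y\ge y_*$ we have $\Phi(y)\le\Phi(y_*)(y/y_*)^{1+2\alpha}$, and $1+2\alpha<2$. By (5.9), Lemma 3 and (5.4),
$$\mathbb E\sum_{i\in\mathcal O}\eta_i^2\le\frac C{r^2}\int_{y_*}^\infty y^{-3}\{\Phi(y)+n\mathbb P(\mathcal E^c)\}\,dy\le\frac{Cq}{t^2}.$$

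Write $U_i=\tilde U_i+V_i\theta/(1+\|\theta\|^2)$. Given $\theta$, the Gaussian vectors $\tilde U_i$ are independent and centred, with $\mathbb E\|\tilde U_i\|^2\le q$. They are independent of the $V_l$, the labels and the $Y_l$, which together determine $\mathcal O$ and the $\eta_i$. On $\mathcal E$ we have $\sum_iV_i^2\le Cn$. Orthogonality for the first part of $U_i$, the Cauchy–Schwarz inequality for the second, and (5.4) give
$$\mathbb E\Big(\mathbf 1_{\mathcal E}\Big\|\sum_{i\in\mathcal O}\eta_iU_i\Big\|^2\Big)\le C(q+nt^2)\frac q{t^2}\le\frac{Cq^2}{t^2}. \tag{5.10}$$

*Step 3: the exceptional observations.* Let $\mathcal H$ be the set of $i$ for which $w_i(\theta')\le y_*$ at some $\theta'$ in the support of the prior. It depends only on $\mathcal D$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{q-1}$ onto the orthogonal complement of $\{U_i:i\in\mathcal H\}$. By Lemma 3 and (5.4), for small $c_0$,
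$$\mathbb E(\mathbf 1_{\mathcal E}\operatorname{tr}\Pi)\ge(q-1)\mathbb P(\mathcal E)-Cc_0^\alpha q\ge q/4 .$$
Every index outside $\mathcal O$ lies in $\mathcal H$, so $\Pi S=\Pi\sum_{i\in\mathcal O}\eta_iU_i$.

Let $S_0$ be the score of the prior for $\theta$. Then $\mathbb E\|S_0\|^2\le\pi^2q^2/t^2$. Integration by parts in $\theta$, as in [7], gives
$$\mathbb E\{(\hat\theta-\theta)^\top\Pi(S+S_0)\mid\mathcal D\}=\operatorname{tr}\Pi .$$
Multiply by $\mathbf 1_{\mathcal E}$ and take expectations. The Cauchy–Schwarz inequality and (5.10) yield
$$(q/4)^2\le\mathbb E\|\hat\theta-\theta\|^2\cdot Cq^2/t^2 ,$$
which is the required bound. $\square$

### 5.3. Proof of the upper bounds.

**LEMMA 4.** *Let $\beta$ be a unit vector, and let $u$ be the sine of its angle with $\beta^*$. Let $\gamma\in\mathcal G$, $Z=X^\top\beta$, $R=Y-\gamma(Z)$ and $0<t\le1/4$.*

*(a) If $\|\beta-\beta^*\|\le t$ and $I\subset W$ is an interval, then $\mathbb P\{Z\in I,\ |Y-g(Z)|\le t/4\}\ge c|I|t^\alpha$.*

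*(b) If $u>0$, then $\mathbb P(Z\in W,\ |R|\le t)\le Ctu^{\alpha-1}$.*

*(c) Let $u>0$, and cut $W$ into cells of length at most $b$. For two independent observations, consider the event that $Z_1$ and $Z_2$ share a cell, $|R_1-R_2|\le t$, and $|X_i^\top\beta^*|\le2\rho$ for $i=1,2$. Its probability is at most $Cbtu^{2\alpha-1}$.*

PROOF. Write $X^\top\beta^*=aZ+uT$, where $a=\beta^\top\beta^*$ and $T$ is the coordinate of $X$ along a unit vector orthogonal to $\beta$.

(a) If $Z\in I$ and $|T|\le1/(16L)$, then $|X^\top\beta^*-Z|\le t^2\rho+t|T|\le t/(8L)$. If also $|\varepsilon|\le t/8$, the event occurs. Now apply Conditions 2 and 3.

(b) Put $h(x)=\mathbb P\{Z\in W,\ |x+g(X^\top\beta^*)-\gamma(Z)|\le t\}$, so that $\int h\le2t$. Decompose $Z$ along $\beta^*$ and an orthogonal direction. For fixed $X^\top\beta^*$, the event confines the orthogonal coordinate to an interval of length at most $4t/u$, because $|\gamma'|\ge1/2$ on $W$. Condition 2 gives $h\le Ct/u$. By Condition 3, the required probability is at most $L\int(1+|x|^{\alpha-1})h(x)\,dx$. Splitting the integral at $|x|=u$ gives the bound.

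(c) Let $\phi(z,x)$ be the joint density of $(Z,R)$ restricted to the event $|X^\top\beta^*|\le2\rho$. Fix $z\in W$, and regard the density of $(Z,T)$ at $Z=z$ as a measure in $T$. Restrict it to $|az+uT|\le2\rho$, and let $\nu_z$ be its image under $T\mapsto g(az+uT)-\gamma(z)$. Then $\nu_z$ has a density with $\|\nu_z\|_1\le C$ and $\|\nu_z\|_\infty\le C/u$.

The contribution of $|\varepsilon|>1$ to $\phi(z,\cdot)$ is bounded and has bounded integral. The contribution of $|\varepsilon|\le1$ is at most the convolution of $\nu_z$ with $2L|x|^{\alpha-1}\mathbf 1(|x|\le1)$. Split this kernel at $|x|=u$. Young's inequality and $\alpha<1/2$ give
$$\|\phi(z,\cdot)\|_2\le C+Cu^\alpha\|\nu_z\|_2+Cu^{\alpha-1/2}\|\nu_z\|_1\le Cu^{\alpha-1/2}.$$
Hence the probability is at most
$$\sum_I\iint_{I\times I}2t\,\|\phi(z,\cdot)\|_2\,\|\phi(z',\cdot)\|_2\,dz\,dz'\le Cbtu^{2\alpha-1}. \qquad\square$$

Both stages use the standard union bound over shells. Shell $j\ge1$ of $\Theta(t)$ consists of the points with $2^jt\le\operatorname{dist}(\beta,\beta^*)<2^{j+1}t$. These points have $u\ge2^{j-1}t$. By a volume comparison on each support, the number of points of $\Theta(t)$ within distance $2^{j+1}t$ is at most
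$$2\binom pq(2^{j+2}+1)^q\le2^{7jd}.$$

We record the summation once. Fix $\upsilon>0$ and $D'\ge1$. Suppose that shell $j$ has at most $2^{CjD'}$ candidates, and that each reaches a count $K$ with probability at most $(C2^{-j\upsilon})^K$. There are then constants $j_0$ and $C'$ such that $K\ge C'D'$ implies
$$\mathbb P(\text{some candidate in a shell } j\ge j_0\text{ reaches }K)\le\sum_{j\ge j_0}2^{-j\upsilon K/4}\le2^{1-K}. \tag{5.11}$$
To see this, choose $j_0\ge4/\upsilon$ with $C\le2^{j_0\upsilon/2}$, and take $C'=4\max(C,1)/\upsilon$.

The pairs $(\beta^*,g)$ and $(-\beta^*,g(-\,\cdot))$ describe the same model, and both satisfy Condition 1. When comparing with a candidate, we use the one whose index is closer to it.

**LEMMA 5.** *There is a constant $M$ such that, with probability tending to one uniformly,*
$$\|\tilde\beta-\beta^*\|\le Ct_1,\qquad \operatorname{Leb}\{z\in W:|g(z)-\tilde g(z)|\le Mt_1\}\ge1/M .$$

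PROOF. Recall that $nt_1^\alpha=A_1D\to\infty$ and $t_1\to0$. Apply Lemma 4(a) to a candidate within $t_1$ of $(\beta^*,g)$ in both components. By Chebyshev's inequality, it reaches $K_1=\lceil cA_1D\rceil$ with probability tending to one.

A binomial variable with mean $\mu$ reaches $K$ with probability at most $(e\mu/K)^K$. By Lemma 4(b), a candidate in shell $j$ therefore reaches $K_1$ with probability at most $(C2^{-j(1-\alpha)})^{K_1}$. Here $c$ and $C$ do not depend on $A_1$. Also $\log|\mathcal G(t_1)|\le Cm\le CD$. For large $A_1$, (5.11) excludes all shells $j\ge j_0$, which proves the first assertion.

At most $e^{CK_1}$ candidates remain, all with $\|\beta-\beta^*\|\le Ct_1$. Take one, $(\beta,\gamma)$, for which the set $\{z\in W:|g(z)-\gamma(z)|\le Mt_1\}$ has measure below $1/M$. By Condition 2 and Markov's inequality, the event that $X^\top\beta$ lies in this set or that $|g(X^\top\beta^*)-g(X^\top\beta)|>Mt_1/4$ has probability at most $C/M$.

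Given any $X$, an observation is counted in (2.2) with probability at most $Ct_1^\alpha$. Outside the event just described, and for $M\ge12$, it is counted only if $\varepsilon$ lies in an interval of length $6t_1$ on which $|\varepsilon|\ge Mt_1/2$. Its total probability of being counted is thus at most $Ct_1^\alpha(M^{\alpha-1}+t_1^{1-\alpha})$.

The candidate therefore reaches $K_1$ with probability at most $\{C(M^{\alpha-1}+t_1^{1-\alpha})\}^{K_1}$. For large $M$, a union bound excludes all such candidates. $\square$

**Proof of Theorem 2.** Condition on a pilot with the properties in Lemma 5. If $t_2>r/4$, then
$$t_1\le C\max\{r,(d/n)^{1/\alpha}\}\le CA\delta_n(d),$$
and the claim follows.

Assume from now on that $t=t_2\le r/4$. Then $d\le m$, $t_1\le Cr$ and $b\le1/(4m)$. Furthermore,
$$nbt^\alpha=(t/r)^{1+\alpha}\le1,\qquad n^2bt^{2\alpha}=A^{1+2\alpha}d . \tag{5.12}$$

*Step 1: the slope of the pilot.* Put $e=g-\tilde g$. Partition $W$ into intervals of a common length $h\in[1/m,2/m]$. Call an interval good if $|e|\le Mt_1$ on at least a fraction $1/(2M)$ of it. By Lemma 5, the good intervals have total length at least $1/(2M)$.

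We use a consequence of the Remez and Markov inequalities [2, Chapter 5]. If a polynomial of bounded degree is at most $x$ in absolute value on a fixed fraction of an interval of length $h$, then its derivative is at most $Cx/h$ in absolute value on the whole interval.

On each interval, $e$ is within $Ch^s$ of its Taylor polynomial of degree $\lceil s\rceil-1$. Their derivatives are within $Ch^{s-1}$ of each other. Hence $|e'|\le C_1m^{1-s}$ on the good intervals, for a constant $C_1\ge1$. These intervals contain at least $c/b$ full cells.

*Step 2: coincidences near the true index.* Take $\beta^\circ\in\Theta(t)$ with $\|\beta^\circ-\beta^*\|\le t$. It belongs to the search set, since $r\le m^{-2}$.

In each of the cells just found, fix a subinterval of length $b/(2C_1)$. Suppose that two observations have $X_i^\top\beta^\circ$ in this subinterval and $|Y_i-g(X_i^\top\beta^\circ)|\le t/4$. Their residuals then differ by at most
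$$t/2+C_1m^{1-s}\,b/(2C_1)=t,$$
so the cell is counted in $N_2(\beta^\circ)$.

By Lemma 4(a) and (5.12), this occurs in each cell with probability at least $c(nbt^\alpha)^2$. The expected number of cells in which it occurs is thus at least $cA^{1+2\alpha}d$. Multinomial counts are negatively associated [11], so the variance of that number is at most its mean. For $K_2=\lceil cA^{1+2\alpha}d\rceil$ with a suitable $c$, Chebyshev's inequality gives
$$\mathbb P\{N_2(\beta^\circ)<K_2\}\le C/(Ad).$$

*Step 3: coincidences elsewhere.* By Condition 2, $\max_i\|X_i\|_\infty\le C\log(np)$ with probability tending to one. Since $d\le m$, we have $\sqrt q\log(np)\le Cm\log n$. On this event, every $\beta$ in the search set satisfies
$$|X_i^\top(\beta-\beta^*)|\le C\sqrt q\,\log(np)\,m^{-3/2}\le\rho .$$
Thus every observation that enters (2.3) has $|X_i^\top\beta^*|\le2\rho$.

On the same event, $N_2(\beta)\ge K_2$ requires $K_2$ disjoint pairs of the kind in Lemma 4(c). Disjoint pairs are independent. For $\beta$ in shell $j$, the probability that such pairs exist is at most
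$$\frac{(Cn^2btu^{2\alpha-1})^{K_2}}{K_2!}\le\big(C2^{-j(1-2\alpha)}\big)^{K_2},$$
by (5.12), with $C$ independent of $A$.

For $A\ge A_0$, (5.11) applies with $\upsilon=1-2\alpha$ and $D'=d$. Together with Step 2, it shows that the maximizer lies within $2^{j_0}t$ of $\beta^*$, except with probability $C/(Ad)+o(1)$. $\square$

**Proof of Theorem 3.** Halving the sample changes $\delta_n$ by a bounded factor. By Theorem 2, with probability tending to one, the first estimate lies within $Ca_n^{1/2}\delta_n(d)<a_n\delta_n(d)$ of $\pm\beta^*$. It is then non-zero in all $q$ active coordinates. It has at most $q$ non-zero components, so the two supports coincide.

Conditions 1–3 remain true when $X$ is replaced by its active components. In that model $p=q$, and hence $d=q$. Theorem 2, applied to the second half of the sample, completes the proof. $\square$
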